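# FINITE TERMINATION OF THE TRAPEZOIDAL NEWTON METHOD FOR MULTIVARIATE OPTIMIZATION: EXAMPLES AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The trapezoidal Newton method converges cubically to a minimizer with positive definite Hessian. We determine how much faster it can be on a suitable function. For every dimension $s$, every positive definite Hessian and every third derivative, we construct an analytic function with these derivatives at its minimizer on which the method reaches the minimizer exactly, in at most $s$ steps, from all nearby points. When the third derivative is nonzero, no smooth function gives such termination for Newton's method or for the Simpson variant. For a generic third derivative, termination requires at least $\frac12\log_2 s-O(1)$ steps on every smooth function. In our examples the errors descend a chain of linear subspaces, and for a generic third derivative every such chain has length at least $s-16\sqrt s$.

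AMS Mathematics Subject Classification: 49M15, 65K05, 65H10.

Key words and phrases: Newton's method, trapezoidal rule, finite termination, order of convergence, lower bound.

## 1. Introduction

Weerakoon and Fernando [13] used the trapezoidal rule to obtain a cubically convergent variant of Newton's method. Frontini and Sormani [7] treated systems and general quadrature rules. Chakraborty and Panda [4] derived the trapezoidal scheme for multivariate minimization and computed its cubic error term by matrix Taylor expansion. They also suggested looking for orders above three and trying other quadratures. Cordero and Torregrosa [6] obtained higher finite orders when second and further derivatives of the system vanish at the solution. For minimization, this requires the third derivative of the objective to vanish. In the other direction, Colbrook [5] has proved the Kung–Traub conjecture, and Castro Marín [3] gives the corresponding bound for systems. Thus no method without memory that uses three evaluations has order above four on all problems. These bounds concern the worst function and do not limit the speed on a particular one.

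In this paper the Hessian $H>0$ and the third derivative $T$ at the minimizer are prescribed, and we ask how fast the scheme of [4] can be. It turns out that no $T$ imposes a finite order of convergence. For every $T$ there is an analytic objective on which the scheme terminates in $s$ steps from all nearby points (Theorem 3.7). This resembles the termination of conjugate gradients [8], but the objective is not quadratic. If $T\ne0$, Newton's method and the variants whose quadrature is exact for quadratics cannot terminate in this sense (Corollary 3.3).

Termination cannot come too early. For generic $T$ and every smooth objective, the first $k$ steps together have order at most $4^k$ as long as $k<\frac12\log_2s-O(1)$. For generic $T$, the number $s$ is also optimal up to $16\sqrt s$ among constructions based on chains of linear subspaces (Theorem 3.12). We know of no earlier results of either kind for this scheme.

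Several tools are classical. Termination of Newton's method on unit triangular systems is folklore, although such a system is a gradient only when it is affine. Our norm comes from Cauchy's method of majorants. Our projection is integration along a staircase path, known in physics as the axial gauge. The commutator $K$ below vanishes exactly for Jordan algebras, and Hildebrand [9] met this identity as the integrability condition of a differential equation for Hessian potentials.

Section 2 describes the schemes and the problem. Section 3 contains the construction and the lower bounds. Section 4 works out a planar example, which is summarized in the Appendix.

## 2. The scheme and the termination problem

Let $f$ be $C^\infty$ near $\alpha\in\mathbb R^s$, with $\nabla f(\alpha)=0$ and $H=\nabla^2f(\alpha)$ positive definite. Put $T=D^3f(\alpha)$.

A *rule* consists of finitely many distinct nodes $t_i\in[0,1]$ and weights $w_i>0$, with $\sum w_i=1$ and $\sum w_it_i=\frac12$. It defines the iteration map $\Phi$ by

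$$
\begin{aligned}
z(x)&=x-[\nabla^2f(x)]^{-1}\nabla f(x),\\
M(x)&=\sum_i w_i\nabla^2f\big(t_ix+(1-t_i)z(x)\big),\\
\Phi(x)&=x-M(x)^{-1}\nabla f(x).
\end{aligned}\tag{1}
$$

The scheme of [4] is the trapezoidal rule, with nodes $0,1$ and weights $\frac12,\frac12$. Denote

$$\mu_k=\sum_iw_it_i^k,\qquad a_k=k\mu_{k-1}-1 .$$

Then $a_1=a_2=0$. Also $\mu_2\ge\mu_1^2$ gives $a_3\ge-\frac14$.

A rule is *admissible* if $1$ is a node and $a_k\ne0$ for all $k\ge3$. The trapezoidal rule is admissible, since $a_k=\frac k2-1$ for $k\geq 2$. So is every composite trapezoidal rule, since it overestimates the integrals of strictly convex functions.

**Definition 2.1.** Write $\Phi^k$ for the $k$-fold composition of $\Phi$.

- The method *terminates in $k$ steps* if $\Phi^k(x)=\alpha$ for all $x$ near $\alpha$.
- It *descends the chain* of linear subspaces $\mathbb R^s=V_0\supset V_1\supset\dots\supset V_k=\{0\}$, of length $k$, if for each $j<k$ and all $x$ near $\alpha$, $x-\alpha\in V_j$ implies $\Phi(x)-\alpha\in V_{j+1}$.
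- The map $\Phi^k$ has *order exactly $p$* if $\Phi^k(x)-\alpha$ is $O(|x-\alpha|^p)$ but not $o(|x-\alpha|^p)$.

Descending a chain of length $k$ implies termination in $k$ steps. A statement holds for *generic* $T$ if it holds outside a proper algebraic subset of the space of symmetric trilinear forms.

## 3. Convergence analysis of the scheme

Notation is fixed in Subsection 3.1, and the lemmas on expansions are proved in Subsection 3.2. Subsection 3.3 gives the construction and Subsection 3.4 the lower bounds.

### 3.1. Prerequisite

The scheme (1) commutes with invertible affine changes of variables, so we take $\alpha=0$ and $H=I$. Write the Taylor series of $g=\nabla f$ as $x+g_2+g_3+\cdots$, where $g_k$ is a homogeneous gradient field of degree $k$. A prime denotes the Jacobian matrix.

Define a commutative product on $\mathbb R^s$ by

$$\langle uv,w\rangle=\tfrac12T[u,v,w].$$

In the notation of [4], $uv=C_2(u\otimes v)$. The product need not be associative. Put $x^2=xx$, $x^3=xx^2$ and $x^4=xx^3$, so that $g_2=x^2$. The operators $L_u:v\mapsto uv$ are symmetric. Hence

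$$K(x)=L_xL_{x^2}-L_{x^2}L_x$$

is skew-symmetric. We also regard $K(x)$ as the bilinear form $\langle\,\cdot\,,K(x)\,\cdot\,\rangle$. Differentiation gives

$$
(x^3)'=L_{x^2}+2L_x^2,\qquad (x^4)'=L_{x^3}+L_xL_{x^2}+2L_x^3,\qquad (x^2x^2)'=4L_{x^2}L_x. \tag{2}
$$

In particular $x^3$ is a gradient field. It is nonzero when $T\neq0$, because $\langle x^3,x\rangle=|x^2|^2$.

We use the following facts on semialgebraic sets [1].

(P1) The image of a semialgebraic set under a semialgebraic map is semialgebraic, and its dimension is no larger.

(P2) If a semialgebraic map has image of dimension at most $d$ and fibres of dimension at most $e$, then its domain has dimension at most $d+e$.

(P3) A semialgebraic set of positive codimension in a real vector space lies in a proper algebraic subset. A semialgebraic set of dimension less than $d$ contains no $d$-dimensional submanifold.

### 3.2. New definition and lemmas

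**Lemma 3.1.** *For every rule, $\Phi=E_3+O(|x|^4)$, where $E_3=a_3g_3+x^3$ is a gradient field. If $T\neq0$ and $E_3\equiv0$, then $\Phi=E+O(|x|^5)$, where $E$ is a homogeneous quartic map with*

$$E'(x)-E'(x)^{\mathsf T}=\kappa K(x).\tag{3}$$

*The constant $\kappa$ is nonzero and depends only on the rule. For the trapezoidal rule in this case, $g_3=-2x^3$ and $E=g_4-6x^4$.*

*Proof.* We have
$$z=g'(x)^{-1}\big(g'(x)x-g\big)=x^2+2g_3-2x^3+O(|x|^4).$$
Put $R=Mx-g$, so that $\Phi=M^{-1}R$. Since $M=I+O(|x|)$, the lowest order terms of $\Phi$ and $R$ agree. Expanding $g_k'(t_ix+(1-t_i)z)x$ in powers of $z=O(|x|^2)$ and summing over the nodes gives

$$R=a_3g_3+a_4g_4+xz+(1-2\mu_2)\,g_3'(x)z+O(|x|^5).$$

The cubic part is $E_3$.

Let $T\ne0$ and $E_3\equiv0$. Then $a_3\ne0$ and $g_3=\beta x^3$ with $\beta=-1/a_3$. Moreover $(1-2\mu_2)\beta=(\beta+2)/3$. By (2), the quartic part of $R$ is

$$
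\begin{aligned}
E&=a_4g_4+2(\beta-1)x^4+\tfrac{\beta+2}3\,(x^2x^2+2x^4)\\
&=a_4g_4+\tfrac{8\beta-2}3\,x^4+\tfrac{\beta+2}3\,x^2x^2 .
\end{aligned}
$$

By (2) again, Jacobian minus transpose equals $K$ for $x^4$ and $-4K$ for $x^2x^2$. It is zero for $g_4$. So (3) holds with $\kappa=(4\beta-10)/3$. This vanishes only if $a_3=-\frac25$, whereas $a_3\ge-\frac14$. For the trapezoidal rule, $\beta=-2$ and $a_4=1$. $\square$

**Lemma 3.2.** *Let $\Psi=P+O(|x|^{p+1})$, where $P$ is a homogeneous polynomial map of degree $p\geq2$. Then $\Psi^k=P^k+O(|x|^{p^k+1})$. If $P$ is a nonzero gradient field, then $P^k\not\equiv0$ for every $k$.*

*Proof.* The first claim follows by induction from

$$\Psi^{k+1}=P\big(P^k+O(|x|^{p^k+1})\big)+O(|x|^{(p+1)p^k})=P^{k+1}+O(|x|^{p^{k+1}+1}).$$

For the second we use the usual eigenvector argument for symmetric tensors [12]. Let $P=\nabla q$ with $q$ homogeneous, and let $u$ maximize $|q|$ on the unit sphere. Then $P(u)=(p+1)q(u)\,u\ne0$. So every $P^k(u)$ is a nonzero multiple of $u$. $\square$

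Newton's map is $z=x^2+O(|x|^3)$. A rule that integrates $t^2$ exactly has $a_3=0$, and hence $E_3=x^3$. The two lemmas therefore give the following.

**Corollary 3.3.** *Let $T\ne0$. For every $k\geq1$, the map $z^k$ has order exactly $2^k$. If $E_3\not\equiv0$, then $\Phi^k$ has order exactly $3^k$. This is always so for Simpson's rule and for Gauss rules with at least two nodes. In none of these cases does the method terminate.*

The construction takes place in a space of power series whose norm treats all partial derivatives of a given order alike.

**Definition 3.4.** For a real power series $u$ in $x_1,\dots,x_s$, put

$$[u]_k=\frac1{k!}\max_{|\nu|=k}|\partial^\nu u(0)|,\qquad \|u\|=\sum_{k\ge0}[u]_k .$$

Let $\mathcal A$ be the Banach space of series with $\|u\|<\infty$. For a vector $W$ of series, put $[W]_k=\max_i[W_i]_k$. Let $\mathcal Y=\mathcal A^s$, with norm $\sum_k[W]_k$. Let $\mathcal X$ be the Banach space of those $W$ for which the norm $\sum_k(k+1)[W]_k$ is finite.

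**Lemma 3.5.**

(a) *$\mathcal A$ is a Banach algebra, and its elements converge absolutely for $\sum|x_i|<1$.*

(b) *The map $W\mapsto W'$ is bounded from $\mathcal X$ to $\mathcal A^{s\times s}$.*

(c) *Let $0\le t<1$. The substitution $(u,v)\mapsto u(tx+v(x))$ is an analytic map into $\mathcal A$ on the set of $u\in\mathcal A$, $v\in\mathcal Y$ with $\rho:=\sum_i\|v_i\|<1-t$. As $\rho\to0$, it differs from $u(tx)$ by $O(\|u\|\rho)$.*

*Proof.* For $|\nu|=k$ we have $\sum_{|\sigma|=j}\binom\nu\sigma=\binom kj$. So Leibniz' formula gives $[uv]_k\le\sum_j[u]_j[v]_{k-j}$. The absolute values of the degree $k$ terms of $u$ sum to at most $[u]_k(\sum|x_i|)^k$. This proves (a).

For $|\sigma|=j\le k$,
$$[\partial^\sigma u]_{k-j}\le\frac{k!}{(k-j)!}[u]_k .$$
The case $j=1$ proves (b).

For (c), expand
$$u(tx+v)=\sum_{j\ge0}\ \sum_{|\sigma|=j}(\partial^\sigma u)(tx)\,\frac{v^\sigma}{\sigma!},$$
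where $v^\sigma$ is the ordinary monomial in the components of $v$. The $j$th term is linear in $u$ and homogeneous of degree $j$ in $v$. Its norm is at most

$$\sum_{k\ge j}\binom kj t^{k-j}[u]_k\,\rho^j\le\|u\|\Big(\frac{\rho}{1-t}\Big)^j,$$

because $\binom kjt^{k-j}(1-t)^j\le1$. The same estimate holds for the associated multilinear maps, and (c) follows. $\square$

**Lemma 3.6.** *There is a degree-preserving linear projection $\Pi$ of $\mathcal Y$ onto its gradient fields, of norm one, such that $\Pi W=0$ if and only if*

$$W_j=0\ \text{ on }\ \{x_1=\dots=x_{j-1}=0\},\qquad j=1,\dots,s.\tag{4}$$

*For $j=1$ this means $W_1\equiv0$.*

*Proof.* For a multi-index $\nu\ne0$, let $j(\nu)$ be the least $j$ with $\nu_j>0$. Define a series $u$ by $u(0)=0$ and

$$\partial^\nu u(0)=\partial^{\,\nu-e_{j(\nu)}}W_{j(\nu)}(0),$$

and put $\Pi W=\nabla u$. Each derivative of order $k$ at $0$ of a component of $\Pi W$ equals such a derivative of a component of $W$. Hence $[\Pi W]_k\le[W]_k$. If $W=\nabla\varphi$, then $u=\varphi-\varphi(0)$, so $\Pi W=W$.

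Finally, $u=0$ if and only if $\partial^\sigma W_j(0)=0$ whenever $\sigma_1=\dots=\sigma_{j-1}=0$. This is (4). $\square$

### 3.3. Termination in $s$ steps

Fix an admissible rule and any $T$. We look for $f$ with $\Pi\Phi=0$. This asks only that the gradient part of the error vanish, which is one scalar equation for one scalar unknown.

*Step 1: dependence of $\Phi$ on $g$.* Let $g=x+h$, with $h$ small in $\mathcal X$. By Lemma 3.5(a) and (b), $I+h'$ is invertible in $\mathcal A^{s\times s}$. Thus
$$z=x-(I+h')^{-1}(x+h)\in\mathcal Y$$
depends analytically on $h$, and its norm is $O(\|h\|_{\mathcal X})$.

The node $t_i=1$ contributes $w_i(I+h')$ to $M$. For each other node, apply Lemma 3.5(c) to the entries of $h'$, with $v=(1-t_i)z$. It follows that $M$ depends analytically on $h$, and

$$M=I+\sum_iw_ih'(t_ix)+O(\|h\|_{\mathcal X}^2).$$

So $\Phi_h=x-M^{-1}(x+h)$ is an analytic function of $h$ with values in $\mathcal Y$. Let $h_k$ be the part of $h$ of degree $k$. Euler's identity $h_k'(tx)x=kt^{k-1}h_k$ gives, for $h(0)=0$,

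$$\Phi_h=\sum_{k\geq1}a_kh_k+O(\|h\|_{\mathcal X}^2).\tag{5}$$

Evaluation at a point near $0$ respects products, inverses and these substitutions. Hence, when $g$ is a gradient, $\Phi_h$ is the iteration map (1) near $0$.

*Step 2: the linearized equation.* Let $\mathcal X_0\subset\mathcal X$ and $\mathcal Y_0\subset\mathcal Y$ be the closed subspaces of gradient fields with no terms of degree less than three. For small $\varepsilon\in\mathbb R$ and $\gamma\in\mathcal X_0$, put

$$G(\varepsilon,\gamma)=\Pi\,\Phi_{\varepsilon x^2+\gamma}.$$

By Lemma 3.1, $G$ takes its values in $\mathcal Y_0$. It is analytic, and $G(0,0)=0$. Since $\Pi$ fixes gradients, (5) shows that

$$D_\gamma G(0,0)\,\gamma=\sum_{k\ge3}a_k\gamma_k .$$

As $k\to\infty$, the ratio $a_k/(k+1)$ tends to the weight of the node $1$, which is positive. No $a_k$ with $k\ge3$ vanishes. Therefore $|a_k|/(k+1)$ lies between two positive constants for $k\geq 3$, and $D_\gamma G(0,0)$ is an isomorphism of $\mathcal X_0$ onto $\mathcal Y_0$.

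*Step 3: solution and rescaling.* The implicit function theorem gives $\varepsilon>0$ and $\gamma\in\mathcal X_0$ with $G(\varepsilon,\gamma)=0$. Let $f_\varepsilon$ be an analytic function with gradient $x+\varepsilon x^2+\gamma$, and put

$$f(x)=\varepsilon^2f_\varepsilon(x/\varepsilon).$$

Then $\nabla f=x+x^2+O(|x|^3)$, so $f$ has the prescribed second and third derivatives. Its iteration map is $x\mapsto\varepsilon\,\Phi_{\varepsilon x^2+\gamma}(x/\varepsilon)$, which satisfies (4) near $0$.

Put $V_j=\{x_1=\dots=x_j=0\}$. By (4), the components $\Phi_1,\dots,\Phi_{j+1}$ vanish on $V_j$ near $0$. So $\Phi$ maps $V_j$ into $V_{j+1}$ there. Small balls about $0$ are mapped into themselves, and hence $\Phi^s=0$ on them. Each step makes one more coordinate exact.

By the Gram–Schmidt process, the normalization $H=I$ can be arranged so that any given complete flag becomes this coordinate flag. We have proved the following result.

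**Theorem 3.7.** *Fix an admissible rule, for example the trapezoidal rule. Let $\alpha\in\mathbb R^s$, let $H$ be positive definite, and let $T$ be any symmetric trilinear form. Let $V_0\supset\dots\supset V_s$ be subspaces with $\dim V_j=s-j$. Then there is a function $f$, analytic near $\alpha$, with*
$$\nabla f(\alpha)=0,\qquad \nabla^2f(\alpha)=H,\qquad D^3f(\alpha)=T,$$
*for which method (1) descends this chain. In particular, the method terminates in $s$ steps.*

One extra step makes the example global.

**Corollary 3.8.** *For the same data and every $\delta\in(0,1)$, there is $F\in C^\infty(\mathbb R^s)$ that agrees with $f$ near $\alpha$ and satisfies $(1-\delta)H\preceq\nabla^2F\preceq(1+\delta)H$ everywhere, such that method (1) for $F$ reaches $\alpha$ in at most $s+1$ steps from every point of $\mathbb R^s$.*

*Proof.* Normalize as before, with $f(0)=0$. Let $\chi$ be smooth, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. For small $r>0$, put

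$$F(x)=\tfrac12|x|^2+\chi(x/r)\big(f(x)-\tfrac12|x|^2\big).$$

Then $\|\nabla^2F-I\|\le Cr$ everywhere, with $C$ independent of $r$. For $Cr\le\frac12$, both $|z(x)|$ and $|\Phi(x)|$ are at most $4Cr|x|$.

Let $t_*$ be the least positive node. If $|x|\ge2r/t_*$, then $z=0$ and $M=I$, so $\Phi(x)=0$. Otherwise $|\Phi(x)|\le8Cr^2/t_*\le r$ for small $r$. The ball $|x|\le r$ is invariant, and on it the iterations for $F$ and $f$ coincide. $\square$

### 3.4. Lower bounds for the number of steps

By Lemmas 3.1 and 3.2, early termination requires an iterate of a map satisfying (3) to vanish. The freedom in $f$ can only add a gradient to this map, so we must exclude all such additions at once. Three dimension counts are needed.

The first is a real counterpart of the fact that commuting pairs of symmetric matrices form a complete intersection [2].

**Lemma 3.9.** *Let $V$ be a Euclidean space, let $N\subset V$ have dimension $n\ge m$, and let $C$ be a skew form on $V$. Consider the pairs $(A,B)$ of symmetric operators for which $C+(AB-BA)$, restricted as a form to $N$, has rank at most $n-m$. These pairs form a set of codimension at least $\binom m2$.*

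*Proof.* A skew form on $N$ of rank at most $n-m$ is specified by an $m$-dimensional subspace of its kernel and a form on the quotient. Such forms have codimension at least
$$\binom n2-m(n-m)-\binom{n-m}2=\binom m2 .$$
Restriction to $N$ is linear and surjective. By (P2), it remains to show that every fibre of $(A,B)\mapsto AB-BA$ has codimension at least $\binom p2$, where $p=\dim V$.

Suppose $A$ has eigenvalue multiplicities $d_1,\dots,d_r$, and put $e=\sum\binom{d_i}2$. Such operators form a set of dimension $r+\binom p2-e$, hence of codimension at least $e$. In an eigenbasis of $A$ one sees that $B\mapsto AB-BA$ has rank $\binom p2-e$. Adding the two codimensions proves the claim. $\square$

**Lemma 3.10.** *Let $b\geq0$ and $m\geq1$ be integers with $m\binom m2>2(m+b)s$. For generic $T$, there is no pair consisting of a nonempty submanifold $\mathcal F\subset\mathbb R^s$ of dimension at least $2m$ and a subspace $N$ of dimension at least $2b+3m$ such that*

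$$\operatorname{rank}K(y)|_{N}\le2b\qquad\text{for all }y\in\mathcal F .$$

*Proof.* For generic $T$, the equation $y^2=0$ has no nonzero complex solution. Indeed, the resultant of these $s$ quadratic forms is a polynomial in $T$, and it is nonzero for the coordinatewise product. For such $T$, each system $y^2-\lambda y=u$ has no solution at infinity, and therefore has finitely many solutions. By (P1) and (P2), for any subspace $U$ the set

$$U\cup\{y:\ y^2\in U+\mathbb Ry\}$$

has dimension at most $\dim U+1$.

Suppose $(\mathcal F,N)$ exists for such a $T$. By (P3), we can choose $y_1,\dots,y_m\in\mathcal F$ successively so that the $2m$ vectors $y_i$ and $v_i=y_i^2$ are linearly independent. Let $U$ be their span and put $V=U^\perp$. Choose $N'\subset N\cap V$ of dimension $n=2b+m$. Then

$$y_i^2=v_i,\qquad \operatorname{rank}K(y_i)|_{N'}\le n-m\qquad(1\le i\le m).\tag{6}$$

The configurations $(y_1,v_1,\dots,y_m,v_m,N')$ form a semialgebraic set of dimension at most $(2m+n)s$. Fix one of them. Complete the $y_i,v_i$ to a basis of $\mathbb R^s$ with an orthonormal basis of $V$, and use the entries of $T$ in this basis as coordinates.

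The equations $y_i^2=v_i$ fix the $ms$ distinct coordinates $T[y_i,y_i,\cdot\,]$, each of which has at least two arguments in $U$.

Let $A_i$ and $B_i$ be the compressions of $L_{y_i}$ and $L_{v_i}$ to $V$. They are given by the coordinates with exactly one argument in $U$, so they are $2m$ freely varying symmetric operators. For $e,e'\in V$,

$$
\begin{aligned}
\langle e,K(y_i)e'\rangle&=\langle L_{y_i}e,L_{v_i}e'\rangle-\langle L_{v_i}e,L_{y_i}e'\rangle\\
&=\langle e,(A_iB_i-B_iA_i)e'\rangle+C_i(e,e').
\end{aligned}
$$

Here $C_i$ comes from the components in $U$, and it depends only on coordinates with two arguments in $U$. By Lemma 3.9, the forms $T$ satisfying (6) have codimension at least $ms+m\binom m2$.

Now let the configuration vary. By (P1) and (P2), the exceptional $T$ lie in a semialgebraic set of codimension at least

$$ms+m\binom m2-(2m+n)s=m\binom m2-2(m+b)s>0 .\qquad\square$$

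**Lemma 3.11.** *For generic $T$, the following holds. If $V$ is a subspace of dimension at least $16\sqrt s$ and $e,e'$ are orthonormal, then $\langle e,K(y)e'\rangle\ne0$ for some $y\in V$.*

*Proof.* We may assume $s\ge256$. Put $\ell=\lceil2\sqrt s\,\rceil+1$ and $m=\lceil\sqrt{6s}\,\rceil$. For orthonormal $e,e'$, let
$$P=\{e,e'\}^\perp,\qquad A=L_{e'}L_e-L_eL_{e'},$$
and let $J$ be the compression of $A$ to $P$. Take a basis consisting of $e,e'$ and an orthonormal basis of $P$. Call an entry of $T$ *outer* if one of its arguments is $e$ or $e'$. The outer entries determine $A$.

As in the preceding proof, $J$ is the commutator of two freely varying symmetric operators plus a term independent of them. By Lemma 3.9, the condition $\dim\ker J\ge\ell$ has codimension at least $\binom\ell2>2s$. The pair $(e,e')$ has fewer than $2s$ parameters. So for generic $T$ we have $\dim\ker J<\ell$ for every pair.

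For such a $T$, suppose that $\langle e,K(y)e'\rangle=0$ on $V$. We choose $y_1,\dots,y_m\in V\cap P$ so that $y_1,Jy_1,\dots,y_m,Jy_m$ are nonzero and mutually orthogonal. At each stage, orthogonality of $y$ and $Jy$ to the earlier vectors imposes at most $4(m-1)$ linear conditions, and $y\perp Jy$ is automatic. Since

$$\dim V-2-4(m-1)\ge6\sqrt s-2\ge\ell,$$

a vector outside $\ker J$ is always available. Let $Y$ be the span of the $y_i$. Then

$$\dim(Y+JY)=2m,\qquad \langle e,K(y)e'\rangle=0\quad(y\in Y).\tag{7}$$

Now fix $e,e'$, an $m$-dimensional subspace $Y\subset P$, and outer entries for which the first condition in (7) holds. For $y\in Y$,

$$\langle e,K(y)e'\rangle=\langle y^2,Ay\rangle=\tfrac12T[y,y,Jy]+c(y),$$

where the cubic form $c$ depends only on outer entries.

The map $J$ is injective on $Y$, and $Y\cap JY=\{0\}$. So for any symmetric trilinear form $\varphi$ on $Y$, the restriction of $T$ to $P$ can be chosen with $T[y,y',Jy'']=\varphi[y,y',y'']$. Hence the second condition in (7) imposes $\binom{m+2}3$ independent affine equations on the remaining entries.

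The triple $(e,e',Y)$ has at most $(m+2)s$ parameters. Since $m(m+1)>6s$, we have $\binom{m+2}3>(m+2)s$. By (P1)–(P3), (7) is impossible for generic $T$. $\square$

We now derive the lower bounds. Let $s\ge2$ and let $T$ be generic, so that in particular $T\neq0$. Take any rule and any smooth $f$ with third derivative $T$. If $E_3\not\equiv0$, then $\Phi^k$ has order exactly $3^k$ for all $k$ by Corollary 3.3, and no chain can be descended. Assume therefore that $\Phi=E+O(|x|^5)$, with $E$ satisfying (3).

*One step.* The example of Section 4, extended by zeros, has $K\not\equiv0$. So $K\not\equiv0$ for generic $T$, and (3) gives $E\not\equiv0$.

*Chains.* Suppose the method descends a chain $V_0\supset\dots\supset V_k$. From $E(y)=\lim_{t\to0}t^{-4}\Phi(ty)$ we get $E(V_j)\subset V_{j+1}$. Hence $E'(y)V_j\subset V_{j+1}$ for $y\in V_j$.

If $\dim V_j-\dim V_{j+1}\ge2$, choose orthonormal $e,e'\in V_j$ orthogonal to $V_{j+1}$. By (3),

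$$\kappa\langle e,K(y)e'\rangle=\langle e,E'(y)e'\rangle-\langle e',E'(y)e\rangle=0\qquad(y\in V_j).$$

Lemma 3.11 then gives $\dim V_j<16\sqrt s$. So the dimension falls by at most one per step until it is below $16\sqrt s$. Therefore $k\ge s-16\sqrt s$.

*Arbitrary termination.* Here the images of the iterates may be curved. Let $s-c_j$ be the maximal rank of $(E^j)'$ on $\mathbb R^s$, so that $c_0=0$.

Choose a point at which both $(E^j)'$ and $(E^{j+1})'$ have maximal rank. By the constant rank theorem, a suitable neighbourhood is mapped by $E^j$ onto a submanifold $\mathcal M$ of codimension $c_j$. Moreover $E$ maps $\mathcal M$ submersively onto a submanifold $\mathcal M'$ of codimension $c_{j+1}$. Fix $w\in\mathcal M'$ and put

$$\mathcal F=\{y\in\mathcal M:E(y)=w\},\qquad N=(T_w\mathcal M')^\perp .$$

Then $\dim\mathcal F=c_{j+1}-c_j$ and $\dim N=c_{j+1}$.

For $y\in\mathcal F$, the map $E'(y)$ sends $T_y\mathcal M$ into $N^\perp$. By (3), the form $K(y)$ vanishes on $N\cap T_y\mathcal M$, which has codimension at most $c_j$ in $N$. Consequently

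$$\operatorname{rank}K(y)|_N\le2c_j\qquad(y\in\mathcal F).\tag{8}$$

Define integers

$$b_0=\lceil\sqrt s\,\rceil,\qquad m_j=\lceil3(b_js)^{1/3}\rceil,\qquad b_{j+1}=2b_j+3m_j .$$

Since $b_j\ge\sqrt s$, we have $m_j\ge3\sqrt s\geq3$ and $m_j^3\ge27b_js$. Thus

$$2(m_j+b_j)s\le\Big(\frac29+\frac2{27}\Big)m_j^3<\frac{m_j^3}3\le m_j\binom{m_j}2 .$$

So Lemma 3.10 applies to each pair $(b_j,m_j)$. We take $T$ generic for the finitely many pairs with $b_{j+1}\le s$.

We claim that $c_j\le b_j$ for all $j$. Suppose $c_j\le b_j$ and $c_{j+1}>b_{j+1}$. Then $b_{j+1}<s$, $\dim N\ge2b_j+3m_j$ and $\dim\mathcal F\ge2m_j$. Together with (8), this contradicts Lemma 3.10. The claim follows by induction.

Finally, $b_j\ge2^j\sqrt s$ and $m_j\le4(b_js)^{1/3}$. Hence
$$b_{j+1}\le2b_j\big(1+6\cdot2^{-2j/3}\big),$$
and so

$$c_k\le b_k\le C_12^k\sqrt s,\qquad C_1=2\prod_{j\ge0}\big(1+6\cdot2^{-2j/3}\big)<\infty .$$

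If $k<\frac12\log_2s-\log_2C_1$, then $c_k<s$, so $E^k\not\equiv0$. By Lemma 3.2, $\Phi^k$ then has order exactly $4^k$. Putting $C_0=\log_2C_1$, we obtain the following result.

**Theorem 3.12.** *There is an absolute constant $C_0$ with the following property. Let $s\ge2$ and let $H$ be positive definite. For generic $T$, for every rule, and for every smooth $f$ with $\nabla f(\alpha)=0$, $\nabla^2f(\alpha)=H$ and $D^3f(\alpha)=T$:*

(i) *If $k=1$, or if $1\le k<\frac12\log_2s-C_0$, then*

$$\limsup_{x\to\alpha}\frac{|\Phi^k(x)-\alpha|}{|x-\alpha|^{4^k}}>0 .$$

*In particular, the method does not terminate in $k$ steps.*

(ii) *Every chain of linear subspaces that the method descends has length at least $s-16\sqrt s$.*

## 4. Illustrative example

The following computation is exact. Take the trapezoidal rule, $s=2$, $x=(\xi,\eta)$, $H=I$, and the cubic term $\xi\eta^2$. Then

$$x^2=(\eta^2,\ 2\xi\eta),\qquad x^3=(2\xi\eta^2,\ 2\xi^2\eta+\eta^3),\qquad x^4=(2\xi^2\eta^2+\eta^4,\ 2\xi^3\eta+3\xi\eta^3),$$

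and

$$K(x)=(2\xi^2\eta-\eta^3)\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Let $f$ be the function of Theorem 3.7 for the coordinate flag. By Corollary 3.3 and Lemma 3.1, $g_3=-2x^3$ and $E=g_4-6x^4$. Condition (4) gives $g_4=6\,\Pi(x^4)$. Hence

$$f=\tfrac12(\xi^2+\eta^2)+\xi\eta^2-2\xi^2\eta^2-\tfrac12\eta^4+4\xi^3\eta^2+6\xi\eta^4+O(|x|^6),$$

$$\Phi(\xi,\eta)=\big(0,\ 6\xi\eta^3-4\xi^3\eta+O(|x|^5)\big),\qquad \Phi(0,\eta)=(0,0).$$

The first step has order exactly four and lands on the axis $\xi=0$. The second step lands on the minimizer. Since $K\not\equiv0$, no smooth function with these second and third derivatives gives termination in one step. Table 1 compares three methods on this function.

## 5. Conclusion

For every positive definite Hessian and every third derivative, there is an analytic objective on which the cubic convergence proved in [4] improves to termination in $s$ steps. When the third derivative is nonzero, Simpson's more accurate rule loses this possibility. For a generic third derivative, the least possible number of steps is exactly two in the plane, and it grows without bound with the dimension.

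The terminating functions are special, since their fourth derivative is forced by $E_3\equiv0$. The existence theorem does not cover the midpoint rule, for which the current iterate is not a node. The lower bound $s-16\sqrt s$ is proved only for chains of linear subspaces. For unrestricted termination, the gap between $\frac12\log_2s-O(1)$ and $s$ remains open.

## 6. Appendix

**Table 1.** Exact order of the composed steps for the function of Section 4.

| Method | One step | Two steps | $k\ge2$ steps |
|---|---|---|---|
| Classical Newton | 2 | 4 | $2^k$ |
| Simpson variant | 3 | 9 | $3^k$ |
| Trapezoidal scheme of [4] | 4 | error zero | error zero |
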